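\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\G{\boldsymbol{G}}
\newcommand\E{\mathbb{E}}
\newcommand\bw{\boldsymbol{\omega}}
\newcommand\bi{\boldsymbol{i}}

\title{Conditional lower bounds for counting colourings and\\ independent sets of $G(n,d/n)$ to high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For wide ranges of the parameters, the partition functions of the {\em $k$-colouring model} and the {\em hard-core model} on $G(n,d/n)$ can be approximated within relative error $n^{-A}$ in time $n^{O(A)}$. We show that, under standard {\em worst-case} hypotheses, this trade-off is nearly optimal.

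Our results hold for fixed rational $d>1$. For colourings we assume $k\geq 3$ and $d<2(k-1)\ln(k-1)$. For the hard-core model we assume a rational fugacity $0<\lambda<d^d/(d-1)^{d+1}$.

Assume that no single exponent suffices for detecting cliques of every fixed size in randomised polynomial time. Then no polynomial time algorithm attains relative error $n^{-\omega(1)}$ with high probability. In particular, none counts the colourings of a typical instance exactly. Under the randomised Exponential Time Hypothesis, relative error $n^{-A}$ requires time $n^{A/(\ln A)^{O(1)}}$ for every large constant $A$.

The proof hides a worst-case instance in the random graph without noticeably changing the distribution of the graph. The instance is then solved by a signed combination of a constant number of partition functions.
\end{abstract}

\section{Introduction}

\noindent{\em
Throughout, $\G=G(n,d/n)$ is the binomial random graph with $n$ vertices and edge probability $d/n$, where $d>1$ is a fixed rational. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.}
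\\

\noindent
We consider two spin systems on a graph $G$. In the {\em colouring model} the partition function $Z(G)$ is the number of proper $k$-colourings. In the {\em hard-core model} it is the sum of $\lambda^{|\sigma|}$ over the independent sets $\sigma$. A main use of sampling from the corresponding Gibbs distributions is to estimate $Z(G)$. We ask how accurately this quantity can be computed on a typical instance of $\G$.

Efthymiou \cite{Eft} gave samplers for $\G$ when $d$ is large and $k\geq \frac{11}{2}d$, or $\lambda\leq\frac{1-\epsilon}{2d}$. They reach total variation distance ${\tt err}$ in time $\ln(1/{\tt err})\,n^{O(1)}$. For sampling, therefore, even exponentially small error is affordable. The range of parameters has since grown considerably. Glauber dynamics for the hard-core model mixes rapidly for $\lambda<\lambda_c(d)=d^d/(d-1)^{d+1}$ \cite{EF}. For large $d$, Glauber dynamics for colourings mixes rapidly with about $d$ colours \cite{LY,Sch}, and there is an efficient sampler for $k\geq d/\ln d$ \cite{GZ}.

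For counting, the known algorithms take time polynomial in $1/{\tt err}$. There are fully polynomial approximation schemes for $\lambda<\lambda_c(d)$ \cite{SSSY} and, when $d$ is large, for $k\geq(1+\epsilon)d/(2\ln d)$ \cite{Zero}. They achieve relative error $n^{-A}$ in time $n^{O(A)}$. It is not obvious that the exponent has to grow with $A$. Worst-case \#P-hardness says nothing about $\G$, which is locally a tree and, in these ranges, only weakly correlated.

Here we show that the exponent does have to grow, and almost linearly, under standard hypotheses about worst-case problems. Where both our theorem and the above schemes apply, the errors attainable in polynomial time are then precisely the inverse polynomial ones. This includes the range of \cite{Eft}, for rational parameters. There, accuracy has logarithmic cost for sampling but not for counting.

Reductions from the worst case to the average case for counting go back to Lipton \cite{Lip}. The closest results are those of Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK} on the Sherrington--Kirkpatrick partition function, and those of Boix-Adser\`a, Brennan and Bresler \cite{BBB} and Dalirrooyfard, Lincoln and Vassilevska Williams \cite{DLV} on small subgraphs of Erd\H{o}s--R\'enyi graphs. These concern exact computation. They rely either on random weights of high precision or on a polynomial of low degree. The graph $\G$ has no weights, and $Z$ has high degree in the edge indicators. We know of no published lower bound for either of our models on $\G$ from a worst-case hypothesis.

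\paragraph{Notation}
We write $[N]=\{1,\ldots,N\}$. The set of {\em spins} is $[k]$ for colourings and $\{0,1\}$ for the hard-core model, where $1$ means occupied. {\em The model} stands for the choice of $d$ together with $k$ or $\lambda$.

\subsection{The main result}

\begin{definition}
An {\em $(A,\tau)$-estimator}, where $\tau\geq 1$, is a possibly randomised algorithm that runs in time $O(n^{\tau})$ and, on input $\G$, outputs $\widehat Z$ such that $|\widehat Z-Z(\G)|\leq n^{-A}Z(\G)$ w.h.p. The probability is over both $\G$ and the choices of the algorithm.
\end{definition}

\noindent
We use two hypotheses about bounded-error randomised algorithms on worst-case inputs.
\begin{description}
\item[Clique hypothesis:] There is no $\tau$ such that, for every fixed $h$, one can decide in time $O(N^{\tau})$ whether a graph on $N$ vertices contains a clique of size $h$.
\item[Randomised ETH:] There is $\delta>0$ such that 3-SAT on $m$ variables cannot be decided in time $O(2^{\delta m})$ \cite{IP}.
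\end{description}
The first is a version of $\mathrm{FPT}\neq \mathrm{W}[1]$, and it follows from the second \cite{CHKX}.

\begin{theorem}\label{thrm:Main}
Let $d>1$ be rational. Consider either the colouring model with $k\geq 3$ and $d<2(k-1)\ln(k-1)$, or the hard-core model with rational $0<\lambda<\lambda_c(d)$.
\begin{enumerate}[label=(\alph*)]
\item Under the clique hypothesis, for every $\tau$ there is $A$ such that no $(A,\tau)$-estimator exists. Hence no polynomial time algorithm w.h.p. computes $Z(\G)$ exactly, or within relative error $n^{-\omega(1)}$.
\item Under randomised ETH there is $C>0$ such that, for every sufficiently large fixed $A$, no $\left(A,\,A/(\ln A)^C\right)$-estimator exists.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $d>1$ cannot be relaxed. For $d\leq 1$, w.h.p. every component of $\G$ is a tree with at most $\ln\ln n$ extra edges \cite[Chapter 5]{JLR}. Then $Z(\G)$ can be computed exactly in polynomial time.
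\end{remark}

\noindent
From now on the model satisfies the assumptions of Theorem \ref{thrm:Main}.

\subsection{Analysis of the reduction}

We pass through an intermediate problem. A {\em pattern} is a fixed cubic bipartite graph $P$. The input is an $N\times N$ matrix $w_a$ for each edge $a=uv$ of $P$, with positive rational entries of $O(\ln N)$ bits. The task is to approximate
\[
Z_P(w)=\sum_{\bi\in[N]^{V(P)}}\ \prod_{a=uv}w_a(i_u,i_v).
\]
Most of the work is in the following theorem. Its point is that the size of $P$ affects the required accuracy but not the exponent of the running time.

\begin{theorem}\label{thrm:Reduction}
There is $C_0$, depending only on the model, for which the following holds. Let $P$ be a pattern with $j$ edges, let $\kappa\geq 1$ be an integer, and assume that a $(C_0j,\tau)$-estimator exists.

Then there is a randomised algorithm that runs in time $O(N^{C_0\kappa\tau})$ and, for every input $w$ with entries in $[N^{-\kappa},1]$, approximates $Z_P(w)$ w.h.p. within a factor independent of $N$.
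\end{theorem}
The proof of Theorem \ref{thrm:Reduction} appears in Section \ref{sec:Reduction}.

A {\em 2-CSP} has variables with values in $[N]$ and constraints on pairs of distinct variables. The constraints are the edges of its {\em constraint multigraph}.

\begin{theorem}\label{thrm:Encoding}
There is an absolute constant $C$ for which the following holds. Fix $\gamma\in(0,1]$ and a constraint multigraph with $m$ edges and $h$ vertices, none of them isolated. Let $\kappa=\lceil C/\gamma\rceil$. There are a pattern $P$ with at most $Cm$ edges and an integer $\nu$ such that every 2-CSP on this multigraph can be turned, in time $O(N^3)$, into matrices $w$ with entries in $\{N^{-\kappa},1\}$ which satisfy:
\begin{enumerate}[label=(\alph*)]
\item if the 2-CSP is satisfiable, then $Z_P(w)\geq N^{\nu}$;
\item if every assignment violates at least $\gamma h$ constraints, then $Z_P(w)=O(N^{\nu-1})$.
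\end{enumerate}
\end{theorem}
The proof of Theorem \ref{thrm:Encoding} appears in Section \ref{sec:Encoding}.

For Theorem \ref{thrm:Main}(b), and only there, we need a result of Bafna, Karthik C.~S. and Minzer. It is proved by a reduction from 3-SAT, so it applies to randomised algorithms under randomised ETH. We state it in that form.

\begin{theorem}[\cite{BKM}]\label{thrm:BKM}
Assume randomised ETH. There is $C$ such that the following holds for every sufficiently large fixed $h$. For 2-CSPs with $h$ variables and at most $Ch$ constraints, no algorithm running in time $O(N^{h/(\ln h)^C})$ distinguishes the satisfiable instances from those in which every assignment violates at least half of the constraints.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thrm:Main}]
For (a), assume that $(A,\tau)$-estimators exist for one $\tau$ and all $A$. Given a graph on $[N]$, take $h$ variables. On each pair of them put $h$ copies of the constraint that the two values are adjacent. If there is an $h$-clique, this 2-CSP is satisfiable. Otherwise every assignment violates at least $h$ constraints. Theorem \ref{thrm:Encoding} with $\gamma=1$ and Theorem \ref{thrm:Reduction} distinguish the two cases in time $O(N^{C'\tau})$, where $C'$ does not depend on $h$. This contradicts the clique hypothesis.

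For (b), take an instance as in Theorem \ref{thrm:BKM} and delete its isolated variables. The number of constraints is now at least half the number of variables, so Theorem \ref{thrm:Encoding} applies with $\gamma=1/4$. For fixed $h$ only finitely many patterns arise, and each has $O(h)$ edges. Hence there is $C'$, depending only on the model, such that an $(A,\tau)$-estimator solves the problem for $h=\lfloor A/C'\rfloor$ in time $O(N^{C'\tau})$. Thus $C'\tau>h/(\ln h)^C$, which gives (b) with exponent $C+1$.
\end{proof}

\section{Hardness - Proof techniques}\label{sec:Technique}

This section is informal, and it concentrates on colourings. Let
\begin{equation}\label{eq:ThetaPhi}
\theta=-\frac1{k-1}\qquad\textrm{and}\qquad \phi(q,q')=k\,\mathbf{1}\{q=q'\}-1 .
\end{equation}
The number of colourings of a path with $l$ edges whose ends have colours $q,q'$ is
\begin{equation}\label{eq:Path}
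k^{-1}(k-1)^l\left(1+\theta^l\phi(q,q')\right).
\end{equation}
So a copy of $P$ whose $j$ edges are replaced by paths of length $O(\ln n)$ makes a relative contribution of $n^{-O(j)}$ to the partition function. An accurate estimator can see this contribution. We add to the random graph a {\em skeleton} that contains one such copy for each term of $Z_P(w)$. There are three difficulties.

\paragraph{The graph must remain typical.}
Efthymiou \cite{Eft} weighs paths so that long runs of ordinary vertices compensate for the rare exceptional ones. We borrow this principle for another purpose. Since $d>1$, the number of paths in $\G$ grows exponentially with their length. Long paths can therefore pay for branchings, for prescribed pendant trees and for cycles. If they do so in every connected part of the skeleton, then adding the skeleton changes the law of the graph by $o(1)$. The proof is a second moment argument, as in other work on planted structures \cite{MST}.

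\paragraph{The copies of $P$ must be isolated.}
Many other subgraphs contribute far more than the copies. We split the paths of the skeleton into a constant number of classes. Inclusion--exclusion over the classes, familiar from subgraph counting \cite{CM,DLV}, keeps only the terms that use every class. Since $\phi$ has mean zero, the terms with a loose end vanish. For a cubic pattern, the leading terms that survive are the copies of $P$.

\paragraph{The random graph interferes.}
The skeleton has many edges to the rest of the graph, and these create correlations of order $n^{-\Omega(1)}$ between its parts. This can be much more than one of our long paths transmits. We therefore cut each path into $r$ segments and make each segment belong to its own class. For a large constant $r$, the interference is small compared with the signal of a single class. It is still far larger than the product of the signals of all classes. However, an error in one class multiplies the signals of the other classes. Since all entries of $w$ are at least $N^{-\kappa}$, such a local error causes only a small {\em relative} change in the result.

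\medskip\noindent
The hard-core model has no symmetry between the spins. Cancelling the loose ends needs corrections that depend on the random graph, and this dependence could make the graph atypical. We implement the corrections by pendant trees, and we remove the dependence by a random shift as in \cite{Lip}.

\section{Skeleton Creation}\label{sec:Skeleton}

\subsection{Planting}

Let $H$ be a graph in which every vertex is declared {\em open} or {\em closed}. To {\em plant} $H$ in a graph $G_0$ on $n$ vertices, we add a disjoint copy of $H$ and join each open vertex to each vertex of $G_0$ independently with probability $d/n$. We call these edges {\em attachments}. Finally, we label all the vertices uniformly at random.

\begin{definition}
$H$ is {\em $(\Delta,c)$-light} if it has at most $n^{1/10}$ vertices, its maximum degree is at most $\Delta$, its open vertices have degree at most $2$, and every connected subgraph with $v$ vertices, $e$ edges and $z$ closed vertices satisfies
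\begin{equation}\label{eq:Light}
z\leq c\,(v+\ln n)\qquad\textrm{and}\qquad e-v+1\leq \frac{c\,v}{\ln n}.
\end{equation}
\end{definition}

\begin{theorem}\label{thrm:Planting}
For every $d>1$ and $\Delta$ there is $c\in(0,1)$ such that, uniformly over the $(\Delta,c)$-light graphs $H$, planting $H$ in $G(n,d/n)$ gives a graph within total variation distance $o(1)$ of $G(n',d/n')$, where $n'=n+|V(H)|$.
\end{theorem}
The proof of Theorem \ref{thrm:Planting} appears in Section \ref{sec:Planting}.

\subsection{The bulk}

The graph $G_0$ in which we plant is called the {\em bulk}. For the hard-core model it is $G(n,d/n)$. For colourings it is $G(n,d/n)$ conditional on having at most $dn/2$ edges. This event has probability $1/2+o(1)$, so the conditioning preserves all statements that hold w.h.p.

Let $\mu$ be the Gibbs distribution of $G_0$. For a vertex $z$ of $G_0$ and a spin $q$, let $I_{z,q}(\sigma)$ indicate that the configuration $\sigma$ forbids spin $q$ at a new neighbour of $z$. That is, $I_{z,q}=\mathbf{1}\{\sigma(z)=q\}$ for colourings and $I_{z,q}=q\,\sigma(z)$ for the hard-core model.

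For colourings let $m_{z,q}=1/k$. For the hard-core model let $m_{z,0}=0$. Let $m_{z,1}$ be the frequency with which $z$ is occupied at the end of $n^3$ independent runs of Glauber dynamics, each of $n^2$ steps, truncated from above at $\lambda/(1+\lambda)$. In both models $1-m_{z,q}$ is bounded below by a positive constant. Set $\xi_{z,q}=I_{z,q}-m_{z,q}$.

\begin{theorem}\label{thrm:Decoupling}
Given $G_0$ and $m$, let $z_1,\ldots,z_T$ be independent uniform vertices of $G_0$, where $T\leq n^{1/100}$. W.h.p. we have $Z(G_0)>0$ and, for all $S\subseteq[T]$ and all spins $(q_i)_{i\in S}$,
\[
\Big|\,\E_{\mu}\prod_{i\in S}\xi_{z_i,q_i}\Big|\leq n^{-|S|/100}.
\]
\end{theorem}
The proof of Theorem \ref{thrm:Decoupling} appears in Section \ref{sec:Decoupling}.

\subsection{The skeleton and its variants}

Fix $P$, $\kappa$ and $w$ as in Theorem \ref{thrm:Reduction}. The construction uses a constant integer $r\geq 2$ and integers $M\geq N^{9\kappa}$ and $n\geq M^{10}$, which we choose in Section \ref{sec:Reduction}. Asymptotics are as $N\to\infty$. The constants $C,C',C_1$, and those in expressions of the form $M^{O(1)}$ and $O(\ln M)$, depend only on the model. In particular they do not depend on $r$. Other implicit constants may also depend on $P$, $\kappa$ and $r$.

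For the hard-core model we need a family of trees whose effect on a neighbour is weak and exactly linear in an integer parameter.

\begin{lemma}\label{lemma:Trees}
Let $\lambda>0$ be rational. For every sufficiently large integer $B$ one can compute, in time polynomial in $B$, rooted trees $T_0,\ldots,T_B$, positive rationals $\zeta_0,\ldots,\zeta_B$ and rationals $\chi(0),\chi(1)$ such that:
\begin{enumerate}[label=(\alph*)]
\item every $T_t$ has at most $C\ln B$ vertices and maximum degree at most $C$;
\item $|\chi(0)|,|\chi(1)|\leq CB^{-2}$ and $|\chi(1)-\chi(0)|\geq B^{-C}$;
\item $Z_t(q)=\zeta_t\,Z_0(q)\,(1+t\chi(q))$, where $Z_t(q)$ is the hard-core partition function of $T_t$ when its root has an extra neighbour of spin $q$.
\end{enumerate}
\end{lemma}
The proof of Lemma \ref{lemma:Trees} appears in Section \ref{sec:Trees}. We use it with $B=M^4$.

For the hard-core model let $\Delta$ be a constant that exceeds the degrees of these trees by at least $5$. Choose an integer $g$ with $\ln M\leq g=O(\ln M)$ and $g\geq |V(T_t)|+3$ for all $t$. For colourings let $\Delta=3$ and $g=\lceil\ln M\rceil$. Take $c$ from Theorem \ref{thrm:Planting} and put
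\[
L_0=\lceil 6/c\rceil,\qquad L_1=\lceil 2g/c\rceil .
\]
Let $L>L_1$ be an even integer with $L=O(\ln M)$, to be specified in Proposition \ref{prop:Blocks}.

\paragraph{The host graph.}
Start with the vertices $(u,i)$, where $u\in V(P)$ and $i\in[N]$. For each edge $a=uv$ of $P$ and all $i,i'\in[N]$, join $(u,i)$ to $(v,i')$ by a new path with $r$ edges. The first edge $e$ of this path has weight $w_e=w_a(i,i')$, and the others have weight $1$. Call the resulting graph $K$.

For $t\in[r]$, the $t$-th edges of the $N^2$ paths of $a$ form a {\em class}. There are $rj$ classes. Each $\bi\in[N]^{V(P)}$ determines a subdivision $K_{\bi}\subseteq K$ of $P$, whose branch vertices are the $(u,i_u)$.

\paragraph{Roots and branches.}
Each vertex $x$ of $K$ becomes a closed vertex of the skeleton, called a {\em root}. A class $b$ that meets $x$ has either $N$ edges or one edge at $x$. Take a complete binary tree of depth $\lceil\log_2N\rceil$. Keep one leaf for each of these edges, together with its ancestors, and join the top vertex to $x$. All these vertices are closed. Subdivide each edge at a leaf by $L_1$ open vertices, and every other edge by $L_0$ open vertices. This is the {\em branch} of $b$ at $x$.

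Every leaf is at the same distance $\ell=O(\ln M)$ from its root. An edge $e=xy$ of $K$ has a leaf $e^-$ in a branch at $x$ and a leaf $e^+$ in a branch at $y$.

\paragraph{Links and blocks.}
We join $e^-$ to $e^+$ by a path, called a {\em link}. The branches and links of a class $b$, without the roots, form the {\em block} of $b$. Each block has several {\em variants}.
\begin{description}
\item[Colouring model:] Round each $w_e$ up to the form $\theta^{2l_e}$, with $l_e\geq 0$ an integer. This changes $Z_P(w)$ by a bounded factor, so we assume that $w_e=\theta^{2l_e}$. The link of $e$ has $L+2l_e$ edges, and its inner vertices are open. There are two variants. In variant $1$ all links of the block are present. In variant $0$ all of them are removed.
\item[Hard-core model:] The link of $e$ consists of $L$ open vertices, a closed vertex $e^0$, and $L$ more open vertices. We call $e^-,e^0,e^+$ {\em terminals}. Each root and each terminal gets two closed pendant vertices. Each terminal is also joined to the root of its own closed copy of one of $T_0,\ldots,T_B$. A variant is a choice of these trees for the terminals of the block.
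\end{description}
A choice $\bw=(\omega_b)$ of one variant for every block gives the {\em skeleton} $H_{\bw}$. It has $O(N^2\ln M)=o(M)$ vertices. We draw the attachments of each open vertex once and use them in every variant that contains this vertex. Let $G_{\bw}$ be the graph obtained by planting $H_{\bw}$ in $G_0$ with these attachments.

\begin{lemma}\label{lemma:Light}
If $g\leq c\ln n$ and $rL\geq c^{-1}\ln n$, then every $H_{\bw}$ is $(\Delta,c)$-light.
\end{lemma}
\begin{proof}
Only \eqref{eq:Light} needs an argument. Call the components induced by the closed vertices {\em clusters}. Each cluster has at most $g$ vertices. Every open path that leaves a cluster of size $y$ has at least $2y/c$ vertices.

If a connected subgraph meets at most one cluster, then $z\leq g\leq c\ln n$. Otherwise, for each cluster that it meets, it contains a whole open path leaving that cluster. Each path is counted at most twice, so $z\leq cv$.

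Each of the $r$-edge paths that make up $K$ corresponds to a path of the skeleton from its first leaf to its last leaf, provided that its links are present. These paths are disjoint and have at least $rL$ vertices each. Every cycle contains one of them. A subgraph that contains $t$ of them becomes a forest after we delete $t$ edges. Hence $e-v+1\leq t\leq v/(rL)$.
\end{proof}

\subsection{Combining the variants}

Let $s=(s_x)$ be the spins of the roots and let $\sigma$ be a configuration of the bulk. Let $W_{b,\omega}(s,\sigma)$ be the partition function of variant $\omega$ of block $b$ under this boundary condition. In it, an attachment from an open vertex of spin $q$ to a bulk vertex $z$ contributes the factor $1-I_{z,q}(\sigma)$. Replacing each such factor by $1-m_{z,q}$ gives the {\em averaged} partition function $\overline W_{b,\omega}(s)$.

Let $\varrho(q)$ be the weight of a root of spin $q$, including its pendant vertices. For colourings $\varrho\equiv 1$. For the hard-core model $\varrho(0)=(1+\lambda)^2$ and $\varrho(1)=\lambda$. Given positive functions $\psi_{b,x}$ on the spins, one for each branch, we write
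\[
\psi_b(s)=\prod_x\psi_{b,x}(s_x),\qquad
\Lambda_x=\sum_q\varrho(q)\prod_b\psi_{b,x}(q),\qquad
\pi_x(q)=\frac{\varrho(q)}{\Lambda_x}\prod_b\psi_{b,x}(q).
\]
Let $\Lambda=\prod_x\Lambda_x$, and let $\pi$ be the product of the distributions $\pi_x$.

\begin{proposition}\label{prop:Blocks}
There are a choice of $L$, a constant $C_1$ and a fixed finite set $\Omega$ for which the following holds w.h.p. In time $n^{O(1)}$, with an exponent depending only on the model, a randomised algorithm computes variants of each block indexed by $\omega\in\Omega$, rational coefficients $\beta_{b,\omega}$, and positive functions $\psi_{b,x}$ with the properties below.

For each edge $e=xy$ of $K$ there is a function $\phi_e(s_x,s_y)$, bounded by a constant, which has $\pi$-mean zero in each argument when the other is fixed. Writing $\Phi_b=\sum_{e\in b}w_e\phi_e$, we have:
\begin{enumerate}[label=(\alph*)]
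\item $\sum_{\omega}\beta_{b,\omega}\overline W_{b,\omega}(s)/\psi_b(s)=\Phi_b(s)+O(1/M)$, uniformly in $s$;
\item $\sum_{\omega}|\beta_{b,\omega}|\,\overline W_{b,\omega}(s)/\psi_b(s)\leq M^{C_1}$ for all $s$;
\item $\E_{\pi}\prod_{e\in K_{\bi}}\phi_e$ lies between two positive constants, for all $\bi$;
\item for each $\bw\in\Omega^{rj}$, the law of $H_{\bw}$ given $G_0$, $m$ and the attachments is within total variation distance $o(1)$ of a law that does not depend on them.
\end{enumerate}
\end{proposition}
The proof of Proposition \ref{prop:Blocks} appears in Section \ref{sec:Blocks}.

\section{Proof of Theorem \ref{thrm:Reduction}}\label{sec:Reduction}

Let $C_2\geq 100(C_1+2)$ be an integer, depending only on the model, such that $g\leq c\,C_2\ln M$ for all large $M$. Set
\[
r=\lceil C_2/c\rceil,\qquad M=N^{9\kappa+2r+1},\qquad n=M^{C_2}.
\]
Then $r$ depends only on the model. Since $L\geq\ln M$, Lemma \ref{lemma:Light} applies. Assume that we have an $(A,\tau)$-estimator with $A\geq(r+2)j$.

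\medskip\noindent
${\tt Reduction}(P,w)$\\[-2mm]
\rule{\textwidth}{1pt}
\begin{enumerate}[label={\tt \arabic*:},nosep]
\item generate $G_0$, compute $m$, and then draw the attachments
\item compute the variants, the coefficients $\beta_{b,\omega}$ and $\Lambda$, using Proposition \ref{prop:Blocks}
\item run the estimator on $G_0$ and on $G_{\bw}$, for every $\bw\in\Omega^{rj}$
\item return $\big(\Lambda\widehat Z(G_0)\big)^{-1}\sum_{\bw}\beta_{\bw}\widehat Z(G_{\bw})$, where $\beta_{\bw}=\prod_b\beta_{b,\omega_b}$
\end{enumerate}
\vspace{-2mm}\rule{\textwidth}{1pt}

\medskip\noindent
The number of calls is constant, so the running time is $O(N^{C_0\kappa\tau})$ for a suitable $C_0\geq r+2$. By Proposition \ref{prop:Blocks}(d), at a cost of $o(1)$ we may regard each $H_{\bw}$ as independent of the bulk and the attachments. Lemma \ref{lemma:Light} and Theorem \ref{thrm:Planting} then show that w.h.p. all the estimates have relative error at most $n^{-A}$.

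W.h.p. there are at most $M$ attachments. Given their number at each open vertex, their ends in the bulk are within total variation distance $O(M^2/n)$ of independent uniform vertices. So we may assume that the conclusion of Theorem \ref{thrm:Decoupling} holds for these ends.

The next lemma identifies the main term and bounds the effect of errors in some of the classes.

\begin{lemma}\label{lemma:Robust}
We have $\E_{\pi}\prod_b\Phi_b=\Theta(Z_P(w))$. Moreover, let $F$ be a set of classes. For $b\in F$ let $\Psi_b$ be a function of the spins of the roots met by $b$, with $|\Psi_b|\leq 1$. Then
\[
\Big|\,\E_{\pi}\prod_{b\in F}\Psi_b\prod_{b\notin F}\Phi_b\Big|=O\left(N^{(9\kappa+2r)|F|}\,Z_P(w)\right).
\]
\end{lemma}
The proof of Lemma \ref{lemma:Robust} appears in Section \ref{sec:Robust}.

Let $X$ be the value that the reduction would return if all the estimates were exact. Summing over the spins of each block, with $s$ and $\sigma$ fixed, gives
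\begin{equation}\label{eq:X}
X=\E_{\sigma\sim\mu}\,\E_{s\sim\pi}\prod_b\widetilde\Phi_b(s,\sigma),
\qquad\textrm{where}\quad
\widetilde\Phi_b=\sum_{\omega}\beta_{b,\omega}\frac{W_{b,\omega}}{\psi_b}.
\end{equation}
For a set $S$ of attachments and spins $q=(q_i)_{i\in S}$, let $\xi_{S,q}=\prod_{i\in S}\xi_{z_i,q_i}$, where $z_i$ is the end of $i$ in the bulk. Write each factor $1-I$ as $(1-m)\left(1-\frac{\xi}{1-m}\right)$ and expand. Every term of $\overline W_{b,\omega}$ is non-negative and $1-m$ is bounded below. Therefore
\begin{equation}\label{eq:Expand}
W_{b,\omega}(s,\sigma)=\overline W_{b,\omega}(s)+\sum_{S\neq\emptyset,\;q}W^{S,q}_{b,\omega}(s)\,\xi_{S,q}(\sigma),
\qquad |W^{S,q}_{b,\omega}|\leq C^{|S|}\,\overline W_{b,\omega},
\end{equation}
where $S$ ranges over the sets of attachments of block $b$. By Proposition \ref{prop:Blocks}(a) and (b),
\[
\widetilde\Phi_b=\Phi_b+\sum_{S,q}\Psi_b^{S,q}(s)\,\xi_{S,q}(\sigma).
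\]
Here $S$ may be empty, $\|\Psi_b^{\emptyset}\|_{\infty}=O(1/M)$, and $\|\Psi_b^{S,q}\|_{\infty}\leq C^{|S|}M^{C_1}$ for $S\neq\emptyset$. Since $n^{1/100}\geq M^{C_1+2}$,
\begin{equation}\label{eq:Noise}
\sum_{S,q}\|\Psi_b^{S,q}\|_{\infty}\,n^{-|S|/100}\leq O(1/M)+M^{C_1}\left((1+C'n^{-1/100})^M-1\right)=O(1/M).
\end{equation}

Expand the product in \eqref{eq:X}, and let $F$ be the set of classes for which a term other than $\Phi_b$ is chosen. The variables $s$ and $\sigma$ are independent, and different blocks have disjoint sets of attachments. We bound the expectation over $\sigma$ by Theorem \ref{thrm:Decoupling} and the expectation over $s$ by Lemma \ref{lemma:Robust}. With \eqref{eq:Noise} this gives
\[
\Big|X-\E_{\pi}\prod_b\Phi_b\Big|\leq O(Z_P(w))\sum_{F\neq\emptyset}\left(\frac{N^{9\kappa+2r}}{M}\right)^{|F|}=O\left(\frac{Z_P(w)}{N}\right).
\]
Hence $X=\Theta(Z_P(w))$.

It remains to account for the errors of the estimator. From \eqref{eq:Expand}, Proposition \ref{prop:Blocks}(b) and Theorem \ref{thrm:Decoupling} we get
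\[
\frac{\sum_{\bw}|\beta_{\bw}|\,Z(G_{\bw})}{\Lambda Z(G_0)}\leq\left(M^{C_1}(1+C'n^{-1/100})^M\right)^{rj}\leq n^{rj}.
\]
So the errors in the $\widehat Z(G_{\bw})$ change $X$ by at most $n^{rj-A}\leq n^{-2j}$. This is $o(Z_P(w))$, because $Z_P(w)\geq N^{-\kappa j}\geq n^{-j}$. The error in $\widehat Z(G_0)$ contributes a factor $1+o(1)$. This proves the theorem. \qed

\subsection{Proof of Lemma \ref{lemma:Robust}}\label{sec:Robust}

A term in the expansion of $\prod_b\Phi_b$ selects one edge of $K$ from each class. If some vertex lies on exactly one selected edge, then the term has expectation zero.

In a term with non-zero expectation, therefore, the $r$ edges selected for an edge $a$ of $P$ form one of its paths. For $u\in V(P)$, three selected paths end in $\{u\}\times[N]$. None of them may end alone, so all three end at the same vertex. Thus the selected edges form some $K_{\bi}$. The first claim now follows from Proposition \ref{prop:Blocks}(c).

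For the second claim, let $F'$ be the set of edges of $P$ that have a class in $F$, and let $U$ be the set of their ends. Each $\Phi_b$ is $O(N^2)$. So the product of all the factors that belong to $F'$ is $O(N^{2r|F|})$. This product depends only on the spins of $U\times[N]$ and of the inner vertices of the paths of $F'$.

Expand the remaining factors. As before, a term with non-zero expectation selects one whole path for each $a\notin F'$, and these paths agree on a label $i_u$ at each $u\notin U$. At most $4|F|$ of their ends lie over $U$, and each such end has $N$ possible labels. All weights are at most $1$. Hence the expectation is, in absolute value, at most
\[
O\left(N^{(2r+4)|F|}\right)\sum_{\bi\in[N]^{V(P)\setminus U}}\ \prod_{a=uv:\ u,v\notin U}w_a(i_u,i_v).
\]
At most $5|F|$ edges of $P$ meet $U$, and all weights are at least $N^{-\kappa}$. So the sum is at most $N^{5\kappa|F|}Z_P(w)$. Since $4+5\kappa\leq 9\kappa$, the claim follows. \qed

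\section{Proof of Proposition \ref{prop:Blocks}}\label{sec:Blocks}

\subsection{Colouring Model}

In the averaged partition functions each attachment contributes the constant $1-1/k$. Let $\psi_{b,x}$ be the averaged partition function of the branch of $b$ at $x$. It does not depend on the colour of $x$. Thus $\pi$ is uniform and $\overline W_{b,0}=\psi_b$. Take $\phi_e=\phi$, as in \eqref{eq:ThetaPhi}.

Let $\langle\cdot\rangle_s$ denote expectation over a uniform colouring $\eta$ of the branches of $b$, given $s$. By \eqref{eq:Path}, for $e=xy$ we have $\langle\phi(\eta(e^-),\eta(e^+))\rangle_s=\theta^{2\ell}\phi(s_x,s_y)$. Applying \eqref{eq:Path} to the links, we get an explicit positive rational $\zeta$ such that
\[
\frac{\overline W_{b,1}(s)}{\zeta\,\psi_b(s)}
=\Big\langle\prod_{e\in b}\left(1+\theta^Lw_e\,\phi(\eta(e^-),\eta(e^+))\right)\Big\rangle_s
=1+\theta^{L+2\ell}\,\Phi_b(s)+O(N^4\theta^{2L}).
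\]
Here we choose $L=O(\ln M)$ so that $\theta^{L-2\ell}\leq M^{-2}$. The coefficients
\[
\beta_{b,1}=\zeta^{-1}\theta^{-L-2\ell}\qquad\textrm{and}\qquad\beta_{b,0}=-\theta^{-L-2\ell}
\]
satisfy (a) and (b). The variants are deterministic, so (d) holds.

For (c), write $\phi(q,q')$ as the sum of the non-trivial characters of $\mathbb{Z}_k$ evaluated at $q-q'$. This shows that $\E_{\pi}\prod_{e\in K_{\bi}}\phi_e$ is the number of nowhere-zero $\mathbb{Z}_k$-flows of $K_{\bi}$, which equals that of $P$. This number is positive. Indeed, $P$ is cubic and bipartite, so it has a perfect matching. Orient all edges from one side to the other. Give the value $-2$ to the edges of the matching and the value $1$ to the rest. Both values are non-zero because $k\geq 3$. \qed

\subsection{Hard-Core Model}

We show that $\Phi_b$ is approximately the conditional mean of an {\em affine} function of the spins of the terminals. The following lemma then lets us insert this function by combining variants.

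\begin{lemma}\label{lemma:Mask}
Let $D\leq M$, and let $f$ be an affine function on $\{0,1\}^D$ with rational coefficients bounded by $M^{O(1)}$. Let $\chi$ be as in Lemma \ref{lemma:Trees}, with $B=M^4$. One can efficiently generate random vectors $t^{\omega}\in\{0,\ldots,B\}^D$ and rationals $\beta_{\omega}$, indexed by a fixed finite set $\Omega$, such that $\sum_{\omega}|\beta_{\omega}|\leq M^{O(1)}$ and
\[
\sum_{\omega\in\Omega}\beta_{\omega}\prod_{v=1}^D\left(1+t^{\omega}_v\chi(\eta(v))\right)=f(\eta)+O(1/M)
\qquad\textrm{for all }\eta\in\{0,1\}^D.
\]
Each $t^{\omega}$ is within total variation distance $1/M$ of a law that does not depend on $f$.
\end{lemma}
The proof of Lemma \ref{lemma:Mask} appears in Section \ref{sec:Mask}.

Let variant $0$ be the one with $T_0$ at every terminal. We work with its averaged model, with the pendant vertices and trees summed out. An open vertex with $t$ attachments then has fugacity between $\lambda(1+\lambda)^{-t}$ and $\lambda$. A root or a terminal has fugacity between a positive constant and $\lambda/(1+\lambda)^2\leq 1/4$.

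There are $O(N^2)$ paths from a root to one of its leaves, and $O(N^2)$ links. By Chernoff's bound, w.h.p. each of them has $O(\ln M)$ attachments. For the paths from roots to leaves the constant does not depend on $L$. We assume that this event holds.

We use a standard identity. Let $\eta$ be a hard-core configuration on a tree of maximum degree $3$, with fugacities $\lambda_v\in(0,\lambda]$. For a path $v_0,\ldots,v_l$, the Markov property gives
\begin{equation}\label{eq:Influence}
\E[\eta(v_l)\mid\eta(v_0)=1]-\E[\eta(v_l)\mid\eta(v_0)=0]=(-1)^l\prod_{i=1}^l\Pr[\eta(v_i)=1\mid\eta(v_{i-1})=0].
\end{equation}
The $i$-th factor lies between $\lambda_{v_i}(1+\lambda)^{-3}$ and $\vartheta=\lambda/(1+\lambda)<1$.

\paragraph{Cutting the links.}
Let $\Gamma_e(q,q')$ be the partition function of the interior of the link of $e$, given that $e^-,e^+$ have spins $q,q'$. Then
\begin{equation}\label{eq:RankOne}
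\Gamma_e(q,q')=\frac{\Gamma_e(q,0)\,\Gamma_e(0,q')}{\Gamma_e(0,0)}\left(1+O(\vartheta^L)\right).
\end{equation}
Indeed, there is no error unless $q=q'=1$. In that case the last factor is the probability that both ends of the interior are unoccupied, divided by the product of the two marginal probabilities. By \eqref{eq:Influence} this ratio is $1+O(\vartheta^L)$.

Remove the interior of each link. Give $e^-$ the extra weight $\Gamma_e(\cdot,0)$ and give $e^+$ the extra weight $\Gamma_e(0,\cdot)/\Gamma_e(0,0)$. This multiplies their fugacities by factors in $[(1+\lambda)^{-1},1]$. Let $\psi_{b,x}$ be the partition function of the resulting branch, as a function of $s_x$. Let $\langle\cdot\rangle_s$ denote expectation in these branches, which are independent given $s$.

Put $p_x=\pi_x(1)$ and, for $e=xy$,
\[
\phi_e=(s_x-p_x)(s_y-p_y).
\]
Each $p_x$ lies between a positive constant and $1/5$. The second and third central moments of $s_x$ are $p_x(1-p_x)$ and $p_x(1-p_x)(1-2p_x)$. The expectation in (c) is a product of a bounded number of such moments, so (c) holds.

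\paragraph{Reading the roots from the leaves.}
We can write $\langle\eta(e^-)\rangle_s=\alpha+\alpha'(s_x-p_x)$, where $0\leq\alpha\leq 1$. By \eqref{eq:Influence} we have $|\alpha'|\geq M^{-C}$, with $C$ independent of $L$. Let $Y_e^-=(\eta(e^-)-\alpha)/\alpha'$, and define $Y_e^+$ in the same way. Then $|Y_e^{\pm}|\leq M^C$ and $\langle Y_e^-Y_e^+\rangle_s=\phi_e$.

Let $\E_s$ denote expectation in the averaged model of variant $0$, with its links, given $s$. Choose $L=O(\ln M)$ so that $\vartheta^L\leq M^{-2C-2}$. Applying \eqref{eq:RankOne} to the $N^2$ links of the block gives $\overline W_{b,0}/\psi_b=1+o(1)$ and
\begin{equation}\label{eq:Quadratic}
\frac{\overline W_{b,0}(s)}{\psi_b(s)}\ \E_s\sum_{e\in b}w_eY_e^-Y_e^+
=\Phi_b(s)+O\left(N^4M^{2C}\vartheta^L\right)=\Phi_b(s)+O(1/M).
\end{equation}

\paragraph{Making the function affine.}
Given $\eta(e^-)$ and $\eta(e^+)$, the terminal $e^0$ is occupied with probability $\lambda'pp'/(1+\lambda'pp')$. Here $\lambda'\leq 1/4$ is its fugacity. The numbers $p$ and $p'$ are the probabilities that its two neighbours are unoccupied when $e^0$ is deleted.

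Now $p$ depends only on $\eta(e^-)$, and $p'$ only on $\eta(e^+)$. By \eqref{eq:Influence}, each of them changes by at least $M^{-O(1)}$ when that spin is flipped. Also,
\[
\frac{\partial^2}{\partial p\,\partial p'}\ \frac{\lambda'pp'}{1+\lambda'pp'}=\frac{\lambda'(1-\lambda'pp')}{(1+\lambda'pp')^3}
\]
is bounded below by a positive constant on $[0,1]^2$. Therefore
\[
\E_s[\eta(e^0)\mid\eta(e^-),\eta(e^+)]=\alpha_0+\alpha_1\eta(e^-)+\alpha_2\eta(e^+)+\alpha_3\eta(e^-)\eta(e^+),
\]
where the $\alpha_i$ are bounded, do not depend on $s$, and satisfy $|\alpha_3|\geq M^{-O(1)}$.

We solve this equation for $\eta(e^-)\eta(e^+)$. This gives an affine function $f_e$ of $\eta(e^-),\eta(e^0),\eta(e^+)$, with coefficients bounded by $M^{O(1)}$, such that $\E_sf_e=\E_sY_e^-Y_e^+$ for all $s$. All the numbers involved are rational and are computed exactly by recursions on trees.

\paragraph{Choosing the variants.}
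Apply Lemma \ref{lemma:Mask} to $f=\sum_{e\in b}w_ef_e$, with $D=3N^2$ and with independent randomness for each block. Variant $\omega$ places the tree with index $t_v^{\omega}$ at terminal $v$. By Lemma \ref{lemma:Trees}(c),
\[
\overline W_{b,\omega}(s)=\Big(\prod_v\zeta_{t^{\omega}_v}\Big)\ \overline W_{b,0}(s)\ \E_s\prod_v\left(1+t^{\omega}_v\chi(\eta(v))\right).
\]
Set $\beta_{b,\omega}=\beta_{\omega}/\prod_v\zeta_{t^{\omega}_v}$. Then (a) follows from Lemma \ref{lemma:Mask} and \eqref{eq:Quadratic}. The product inside $\E_s$ is $1+O(D/B)$, which gives (b). Finally, $H_{\bw}$ uses just one vector from each block, so the last assertion of Lemma \ref{lemma:Mask} gives (d). \qed

\section{Proof of Theorem \ref{thrm:Planting}}\label{sec:Planting}

The expected numbers of edges of $G(n',d/n)$ and $G(n',d/n')$ differ by $o(\sqrt n)$, so these graphs are at total variation distance $o(1)$. We compare the planted graph with $G(n',d/n)$.

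For an injection $f:V(H)\to[n']$, let ${\cal A}_f$ be the event that $f$ maps every edge of $H$ to an edge, and that the images of the closed vertices have no other edges. Consider the law whose density with respect to $G(n',d/n)$ is
\[
{\cal L}=\E_f\left[\mathbf{1}\{{\cal A}_f\}/\Pr[{\cal A}_f]\right],
\]
where $f$ is uniform. It differs from the planted law only in allowing extra edges between open vertices. W.h.p. there are none. So it suffices to show that $\E[{\cal L}^2]\leq 1+o(1)$.

The {\em overlap} of two injections $f,f'$ is the graph whose vertices are the pairs $(x,y)$ with $f(x)=f'(y)$. Two pairs $(x,y)$ and $(x',y')$ are adjacent when both $xx'$ and $yy'$ are edges of $H$. Each of the two projections embeds the overlap in $H$.

Suppose that the overlap $O$ has $v$ vertices and $e$ edges, and that $z$ of its vertices have a closed first coordinate. Exactly $e$ pairs of vertices are required to be edges by both ${\cal A}_f$ and ${\cal A}_{f'}$. At most $n'z+|V(H)|^2$ pairs are required to be non-edges by both. Hence
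\[
\frac{\Pr[{\cal A}_f\cap{\cal A}_{f'}]}{\Pr[{\cal A}_f]\Pr[{\cal A}_{f'}]}\leq(1+o(1))\left(\frac nd\right)^e\exp(2dz).
\]
Two independent uniform injections have overlap $O$ with probability at most $n^{-v}$. The weight ${\rm wt}(O)=n^{e-v}d^{-e}\exp(2dz)$ is multiplicative over components. Therefore
\begin{equation}\label{eq:SecondMoment}
\E[{\cal L}^2]\leq(1+o(1))\exp\Big(\sum_{O\neq\emptyset\textrm{ connected}}{\rm wt}(O)\Big),
\end{equation}
where the sum is over all graphs that occur as a component of an overlap. For such a graph we have $e\geq v-1$, and \eqref{eq:Light} gives
\begin{equation}\label{eq:Weight}
{\rm wt}(O)\leq n^{-1}d^{1-v}\exp\left(cv+2dc(v+\ln n)\right).
\end{equation}

It remains to count these graphs. Call a vertex of $O$ {\em plain} if it has degree $2$ and both its coordinates are open. At most $2c(v+\ln n)$ vertices have a closed coordinate, and they include all the vertices of degree at least $3$. Since $O$ is connected, at most $2+2c\Delta(v+\ln n)$ vertices have degree at most $1$. So the number of vertices that are not plain is at most
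\[
y=2+2c(\Delta+1)(v+\ln n).
\]

Explore $O$ by breadth first search from any vertex. When a plain vertex is reached, its other neighbour is determined, because both its coordinates have degree $2$ in $H$. For the first vertex, and for each vertex that is not plain, there are at most $2^{\Delta^2}$ possible sets of neighbours. Hence, for every $\epsilon\in(0,1]$, the number of connected $O$ with $v$ vertices is at most
\[
|V(H)|^2\,2^{\Delta^2}\sum_{i\leq y}\binom vi2^{\Delta^2i}\ \leq\ n^{1/5}\,2^{\Delta^2}\left(2^{\Delta^2}/\epsilon\right)^y(1+\epsilon)^v.
\]
Choose $\epsilon$ with $1+\epsilon\leq d^{1/4}$. Then choose $c$ so small that
\[
\left(2^{\Delta^2}/\epsilon\right)^{2c(\Delta+1)}\exp(c+2dc)\leq\min\left\{d^{1/4},\,\exp(1/10)\right\}.
\]
By \eqref{eq:Weight}, the sum in \eqref{eq:SecondMoment} is $O\left(n^{-7/10}\sum_{v\geq1}d^{-v/2}\right)=o(1)$. \qed

\section{Proof of Theorem \ref{thrm:Decoupling}}\label{sec:Decoupling}

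Let $\sigma,\sigma'$ be independent samples from $\mu$, and define
\[
R_q=\frac1n\sum_z\xi_{z,q}(\sigma)\,\xi_{z,q}(\sigma'),\qquad R=\max_q|R_q|\leq 1.
\]

\begin{lemma}\label{lemma:Overlap}
W.h.p. over $G_0$ and $m$, we have $Z(G_0)>0$ and $\Pr_{\sigma,\sigma'}[R>n^{-1/20}]\leq\exp(-n^{1/4})$.
\end{lemma}
The proof of Lemma \ref{lemma:Overlap} appears in Section \ref{sec:Overlap}.

Fix such $G_0$ and $m$, a set $S$ of size $t\leq n^{1/100}$, and spins $(q_i)$. Since the $z_i$ are independent and uniform,
\[
\E_{z_1,\ldots,z_T}\Big(\E_{\mu}\prod_{i\in S}\xi_{z_i,q_i}\Big)^2=\E_{\sigma,\sigma'}\prod_{i\in S}R_{q_i}\leq n^{-t/20}+\exp(-n^{1/4})\leq 2n^{-t/20}.
\]
By Markov's inequality, the required bound fails for this choice with probability at most $2n^{-3t/100}$. There are at most $(Cn^{1/100})^t$ choices of $S$ and $(q_i)$ with $|S|=t$. A union bound over $t\geq 1$ proves the theorem. \qed

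\subsection{Proof of Lemma \ref{lemma:Overlap}}\label{sec:Overlap}

\paragraph{Hard-core model.}
For $d>1$ and $\lambda<\lambda_c(d)$, Efthymiou and Feng \cite[Theorem 2.1]{EF} show that w.h.p. Glauber dynamics on $G(n,d/n)$ has mixing time $n^{1+O(1/\ln\ln n)}$. By Hoeffding's inequality, w.h.p. every $m_{z,1}$ is then within $1/n$ of the probability that $z$ is occupied. Also, the spectral gap $\delta$ of the dynamics is at least $n^{-1-o(1)}$.

Consider a reversible chain with stationary distribution $\mu$ and spectral gap $\delta$. If a function $f$ changes by at most $1$ in each transition, then
\[
\Pr_{\mu}\left[|f-\E_{\mu}f|\geq t\right]\leq 6\exp\left(-t\sqrt{\delta}/2\right),
\]
see \cite[Theorem 3.3]{Led}. For fixed $\sigma'$, the function $f(\sigma)=nR_1$ has this property, and $|\E_{\mu}f|\leq 1$. We take $t=n^{19/20}-1$ and note that $R_0=0$.

\paragraph{Colouring model.}
Let $Y=k^n(1-1/k)^{dn/2}$. We use two results, both valid for $k\geq 3$ and $d<2(k-1)\ln(k-1)$.

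The first is due to Bapst, Coja-Oghlan and Efthymiou \cite[Theorem 1.1]{BCE}. For the uniform random graph with $\lceil dn/2\rceil$ edges, $\ln Z-\ln Y$ is bounded in probability. Deleting edges does not decrease $Z$. Hence $Z(G_0)\geq Y/n$ w.h.p.

The second is due to Achlioptas and Naor \cite[Theorem 7 and inequality (5)]{AN}. For a distribution $\rho$ on $[k]^2$ with marginals $\rho^1,\rho^2$, let
\[
F(\rho)=-\sum_{q,q'}\rho_{qq'}\ln\rho_{qq'}+\frac d2\ln\left(1-\|\rho^1\|_2^2-\|\rho^2\|_2^2+\|\rho\|_2^2\right).
\]
Let $\bar\rho$ be the uniform distribution, so that $\exp(nF(\bar\rho))=Y^2$. There is $\delta>0$ such that
\begin{equation}\label{eq:AN}
F(\rho)\leq F(\bar\rho)-\delta\|\rho-\bar\rho\|_2^2\qquad\textrm{whenever $\rho^1$ and $\rho^2$ are uniform.}
\end{equation}

Condition on the number $m_0$ of edges of $G_0$. W.h.p. $dn/2-n^{0.51}\leq m_0\leq dn/2$. If a set contains a fraction $p$ of all pairs of vertices, then it contains all the edges with probability at most $p^{m_0}$.

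Call a map from $[n]$ to $[k]$ {\em balanced} if the frequency of every colour is within $n^{-1/5}$ of $1/k$. By Hoeffding's inequality there are at most $2k^{n+1}\exp(-2n^{3/5})$ unbalanced maps. Each is a proper colouring with probability $O((1-1/k)^{m_0})$. So the expected number of unbalanced colourings is at most $Y\exp(-n^{3/5})$.

Next, consider the pairs of balanced maps whose joint empirical distribution is $\rho$. The expected number of such pairs of proper colourings is at most $\exp(nF(\rho)+O(n^{0.51}))$. There is a distribution $\rho'$ with uniform marginals such that $\|\rho-\rho'\|_2=O(n^{-1/5})$. It satisfies $|F(\rho)-F(\rho')|=O(n^{-1/5}\ln n)$.

For these pairs $R_q=\rho_{qq}-k^{-2}+O(n^{-1/5})$. So $R>n^{-1/20}$ implies $\|\rho'-\bar\rho\|_2\geq n^{-1/20}/2$. There are polynomially many $\rho$. By \eqref{eq:AN}, the expected number of pairs of balanced colourings with $R>n^{-1/20}$ is at most $Y^2\exp(-\Omega(n^{9/10}))$.

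We apply Markov's inequality to both counts and use $Z(G_0)\geq Y/n$. This gives the lemma. \qed

\section{Remaining Proofs}

\subsection{Proof of Lemma \ref{lemma:Trees}}\label{sec:Trees}

For a rooted tree $T$, let $p(T)$ be the probability that its root is unoccupied. If the children of the root carry the subtrees $T'$, then $1/p(T)=1+\lambda\prod_{T'}p(T')$.

Write $\lambda=a/b$ in lowest terms. Let ${\cal U}$ be the set of positive rationals of the form $1+ay$, where $y$ has denominator coprime to $a$. This set is a multiplicative group.

Every element of ${\cal U}\cap(0,1]$ is a finite product of values $p(T)$. To see this, let $S_0$ be a single vertex, and let the root of $S_i$ carry the subtrees $S_0,\ldots,S_{i-1}$. These are Weitz's trees of self-avoiding walks \cite{Wei} for cliques. By induction, $p(S_i)=(1+i\lambda)/(1+(i+1)\lambda)$. Thus
\[
p(S_i)\cdots p(S_{i'-1})=\frac{b+ia}{b+i'a}\qquad\textrm{for } i\leq i'.
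\]
An element of ${\cal U}$ is a fraction whose numerator and denominator are congruent modulo $a$ and coprime to $a$. If it is at most $1$, then multiplying both by a suitable large integer brings it to the above form.

Call a rational $x$ {\em admissible} if $\lambda x\in{\cal U}$ and $x\geq 3+2/\lambda$. A tree has {\em type} $(x,u)$, where $x$ is admissible and $|u|>1$, if
\[
p(T)=(1-1/x)(1-1/u).
\]
For every admissible $x$, a single vertex has type $(x,u)$ for some $u>1$.

Let $T$ have type $(x,u)$ and let $x'$ be admissible. The number
\[
\frac{\lambda x}{(\lambda x-\lambda)(\lambda x'-\lambda)}
\]
belongs to ${\cal U}\cap(0,1]$. Take a new root that carries $T$ together with trees whose values $p$ multiply to this number. These additional trees depend only on $x$ and $x'$. The new tree satisfies $1/p=1+(1-1/u)/(x'-1)$, so it has type $(x',1-x'u)$. We call this operation a {\em step to $x'$}. It at least doubles $|u|$.

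Fix $x=1/\lambda+i_0$, where $i_0$ is an integer such that $x\geq 4+2/\lambda$. Let $J$ be the numerator of $x^2$, and let $J'>J$ be an integer coprime to $a$. For every {\em digit} $i\in\{0,\ldots,J-1\}$, both $x_i=x-i/J'$ and $x^2/x_i$ are admissible. A step to $x^2/x_i$ followed by a step to $x_i$ acts as
\begin{equation}\label{eq:Digit}
u\ \longmapsto\ x^2u+1-x+i/J'.
\end{equation}

Let $l=\lceil\log_2B\rceil$. Every integer $0\leq t\leq B$ can be written as $\sum_{h<l}i_hx^{2h}$ with digits $i_h$. Indeed, subtract the residue of $t$ modulo $J$ and divide by $x^2$. The result is a non-negative integer that is at most $t/x^2$. Repeating this $l$ times reaches zero.

To build $T_t$, start from a single vertex with first parameter $x$. Apply \eqref{eq:Digit} with the digits of $t$, the most significant first, and finish with a step to $x$. Only finitely many kinds of step occur, so (a) holds. The tree $T_t$ has type $(x,u_t)$, where
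\[
u_t=u_0-\frac{x}{J'}\,t\qquad\textrm{and}\qquad B^2\leq|u_0|\leq B^{O(1)}.
\]
Finally,
\[
Z_t(q)=Z(T_t)\,p(T_t)^q=\frac{Z(T_t)}{u_t}\,(1-1/x)^q\,(u_t-q).
\]
So (b) and (c) hold with $\chi(q)=-x/(J'(u_0-q))$ and $\zeta_t=Z(T_t)u_0/(Z(T_0)u_t)>0$. \qed

\subsection{Proof of Lemma \ref{lemma:Mask}}\label{sec:Mask}

By Lemma \ref{lemma:Trees}(b) we can write $f(\eta)=f_0+\sum_vf_v\chi(\eta(v))$, where all the coefficients are bounded by $M^J$ for a constant integer $J$. Expand them in base $M$:
\[
f_v=\sum_{i=-2}^JM^ia^i_v+O(M^{-2}),\qquad\textrm{with integers }|a^i_v|\leq M.
\]
Let $y$ be uniform on $\{M,\ldots,M+M^3-1\}^D$. For each $i$, the vector $a^i+y$ is within total variation distance $DM/M^3\leq 1/M$ of $y$.

For $u\in[0,2M^3]^D$ consider the polynomial $Q_u(t)=\prod_v\left(1+tu_v\chi(\eta(v))\right)$. Since $\chi=O(M^{-8})$, its coefficient of $t^l$ is at most $M^{-l}$ in absolute value. By Lagrange interpolation there are rational constants $\gamma_0,\ldots,\gamma_{J+1}$ such that $\sum_t\gamma_tQ(t)=Q'(0)$ for every polynomial $Q$ of degree at most $J+1$. Hence
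\[
\sum_{t=0}^{J+1}\gamma_tQ_u(t)=\sum_vu_v\chi(\eta(v))+O(M^{-J-2}).
\]
The main term is linear in $u$. Therefore
\[
f(\eta)=f_0+\sum_{i=-2}^JM^i\sum_{t=0}^{J+1}\gamma_t\left(Q_{a^i+y}(t)-Q_y(t)\right)+O(1/M).
\]
This is the required combination. Its vectors are $0$, $t(a^i+y)$ and $ty$, and their entries lie in $\{0,\ldots,B\}$ for large $M$. \qed

\subsection{Proof of Theorem \ref{thrm:Encoding}}\label{sec:Encoding}

We use the expander replacement of Papadimitriou and Yannakakis \cite{PY}. For a variable of degree $D$, take a cubic expander on $2D+2$ vertices and replace each edge by a path with four edges. Call the result the {\em cloud} of the variable. It is bipartite, has $O(D)$ vertices, and has at least $D$ vertices of degree $2$ on each side. There is an absolute constant $\delta>0$ such that at least $\delta|S|$ edges leave every set $S$ that contains at most half of a cloud.

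The edges of the clouds carry equality constraints. For each original constraint, add an edge that carries it between the two clouds. We use unused vertices of degree $2$ on opposite sides. This gives a bipartite graph $P_0$ with $O(m)$ edges and with degrees $2$ and $3$. Let $w_a$ be $1$ on the pairs that satisfy the constraint of $a$, and $N^{-\kappa}$ on the other pairs.

To get $P$, take a second copy of $P_0$ and join each vertex of degree $2$ to its copy. The graph $P$ is cubic and bipartite. All the new edges get the all-ones matrix. Then $Z_P(w)=N^{\nu}Z_{P_0}(w)$, where $\nu=|V(P_0)|$. If the 2-CSP is satisfiable, then $Z_{P_0}(w)\geq 1$, which gives (a).

For (b), consider a labelling of $P_0$ that violates $t$ edges. Give each variable the most frequent label of its cloud. Let $y$ be the number of vertices whose label differs from that of their variable. Every other label occupies at most half of its cloud, so $t\geq\delta y/2$. The assignment of the variables violates at least $\gamma h$ constraints, and each vertex meets at most one edge between clouds. So $t\geq\gamma h-y$.

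It follows that $h+y\leq C't/\gamma$ for an absolute constant $C'$. In particular $t\geq 1$. The labelling is determined by the $h$ most frequent labels, the set of the $y$ exceptional vertices, and their labels. Hence $O(N^{C't/\gamma})$ labellings violate exactly $t$ edges, and each of them has weight $N^{-\kappa t}$. For $\kappa\geq C'/\gamma+1$ we get $Z_{P_0}(w)=O(1/N)$. \qed

\end{document}
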